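# The Planning Spectrum from Two Axioms — Eight, Twelve, Sixteen

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan for a nondeterministic domain has many executions, and a path quantifier says how many of them must satisfy the goal. Pistore and Vardi defined a family of such quantifiers by games and showed that it has eight members up to equivalence. This leaves open which quantifiers exist outside that family.

We classify all quantifiers that satisfy two axioms, with no assumption on how they are defined. The axioms are monotonicity in the goal and invariance under stuttering bisimulation. They distinguish exactly twelve degrees of satisfaction and admit exactly sixteen nontrivial quantifiers. The eight games are precisely the compositional ones. This holds for Borel goals, for LTL goals, and for LTL goals with finite-state plans.

We then turn to bounded Borel payoffs. We give an explicit formula for all valuations that are monotone, invariant, normalized, continuous, and consistent with replacing disjoint subtrees by their values. Exactly eight of them are independent of the payoff scale, and these are the values of the same eight games.

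## 1. Introduction

When actions have several possible outcomes, a goal alone does not determine which plans are acceptable. One also needs a solution concept. Strong planning asks that all executions succeed, weak planning asks that one does, and strong cyclic planning asks that success always remain possible (Cimatti, Pistore, Roveri, & Traverso, 2003).

For goals in Linear Temporal Logic (LTL), Pistore and Vardi (2007) organized such concepts by a game. A hostile player A and a friendly player E take turns extending an execution, in an order given by a finite or infinite word over $\{\mathcal A,\mathcal E\}$. They proved that every word is equivalent to one of
$$\mathcal A,\quad \mathcal{AEA},\quad (\mathcal{AE})^\omega,\quad \mathcal{AE},\quad \mathcal{EA},\quad (\mathcal{EA})^\omega,\quad \mathcal{EAE},\quad \mathcal E .$$

The question behind their work is what lies between strong and weak planning. Their theorem answers it for one syntax. Other games, fixed points, second-order quantification or topology might give many further concepts.

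In this paper we answer the question without fixing a syntax. A quantifier is any rule that accepts or rejects an execution tree together with its set of successful paths. We impose two axioms. First, enlarging the set of successful paths cannot turn acceptance into rejection. Second, the verdict is invariant under stuttering bisimulation. In particular, it does not change when an outcome is duplicated or a bookkeeping step is inserted.

We prove that exactly sixteen nontrivial quantifiers satisfy these axioms, and that each is a positive Boolean combination of the eight games (Theorem 8). The games themselves are those quantifiers whose verdict on a nondeterministic choice is determined by the verdicts on its alternatives. Finiteness is special to a single goal: for two nested goals, the same axioms admit at least continuum many rules.

Our second result concerns goals that assign a bounded Borel payoff to each execution. Here we also require continuity, that constant payoffs have their own value, and that any family of disjoint subtrees can be replaced by their values. With finitely many outcomes, such axioms leave only the median of the worst payoff, the best payoff and a constant (Giang, 2011). Infinite executions allow many more valuations, and Theorem 11 determines all of them. Those that commute with increasing changes of scale are exactly the values of the eight games.

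Both results rest on one construction. We duplicate the nodes of an execution tree so that one bit records whether player E is in control. However complicated the tree and the strategy of E are, this bit behaves, up to stuttering, like an unconstrained sequence of bits. Arbitrary instances can therefore be compared with a few fixed ones.

Section 2 collects the background, and Section 3 states the axioms. Section 4 classifies the quantifiers, and Section 5 classifies the valuations. Section 6 gives consequences for planning. Section 7 discusses earlier work.

## 2. Preliminaries

### 2.1 Trees and Baire Category

A *tree* $T$ is rooted, finitely branching and leafless. Each node counts as its own descendant. We write $[T]$ for the set of infinite paths from the root, and $[x]$ for the *cone* of those that pass through node $x$. The cones generate a compact metrizable topology. A set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager.

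We use three standard facts (Kechris, 1995, Section 8).

- No cone is meager.
- A non-meager Borel set is comeager in some cone.
- In the Banach–Mazur game, A and E alternately choose proper descendants, with A moving first. Player E can force the resulting path into $S$ if and only if $S$ is comeager.

A set $W$ of nodes is *cofinal* if every node has a proper descendant in $W$. A *selector* $s$ chooses a child $s(x)$ of every node $x$. The next lemma is the set-theoretic form of the markings of Pistore and Vardi (2007, Section 5.1).

**Lemma 1.** *Let $S\subseteq[T]$.*

1. *$S$ is comeager iff, for some cofinal $W$, it contains every path that visits $W$ infinitely often.*
2. *$S$ is dense iff, for some selector $s$, it contains every path that follows $s$ from some node on.*

**Proof.** The paths described in item 1 form a countable intersection of dense open sets, and those in item 2 form a dense set. This gives both implications from right to left.

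Let $S\supseteq\bigcap_n O_n$, where $O_0\supseteq O_1\supseteq\cdots$ are dense and open. For each node $x$ of depth $n$, put into $W$ one proper descendant of $x$ whose cone lies in $O_n$. Each depth contributes finitely many nodes. A path that visits $W$ infinitely often therefore lies in infinitely many $O_n$, hence in all of them.

Let $S$ be dense, and go through the nodes by increasing depth. If $s(x)$ is still undefined, then $s$ is undefined on all descendants of $x$. Choose a path in $S\cap[x]$ and define $s$ along it from $x$ on. Every path that eventually follows $s$ is one of the chosen paths. ∎

### 2.2 The Eight Games

Let $S$ be the set of successful paths. The quantifier $\mathcal A$ says that $S=[T]$, and $\mathcal E$ says that $S\ne\emptyset$. The other six have the following meaning.

| Property of $S$ | in $[T]$ | in some cone |
|---|---|---|
| is dense | $\mathcal{AE}$ | $\mathcal{EAE}$ |
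| is comeager | $(\mathcal{AE})^\omega$ | $(\mathcal{EA})^\omega$ |
| has dense interior | $\mathcal{AEA}$ | $\mathcal{EA}$ |

The first and last rows restate the definitions of the finite games. The middle row is the Banach–Mazur theorem (see also Berwanger, Grädel, & Kreutzer, 2003). We use this table as the definition of the eight games for all Borel sets.

## 3. Instances and Axioms

**Definition 1 (instance).** An *instance* is a pair $I=(T,u)$, where $u:[T]\to\mathbb R$ is bounded and Borel. It is *Boolean* if $u$ is the indicator of a set $S$, and we then also write $(T,S)$.

We write $I_x$ for the restriction of $I$ to the subtree at $x$, where a path keeps the payoff that it has with its history included. The *sum* $I+J$ has a new root whose two children carry $I$ and $J$. A number $r$ also denotes an instance with constant payoff $r$.

We work in any one of three *settings*.

- The *Borel setting* contains all instances.
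- In the *LTL setting*, $u$ has finitely many values, and some labelling of $T$ makes every set $\{u\ge r\}$ definable in LTL.
- In the *finite-state setting*, this labelled tree is moreover *regular*, that is, the unfolding of a finite graph.

All axioms are required only within the chosen setting.

Given a labelling of a tree, the *trace* $\mathrm{tr}(p)$ of a path is its sequence of labels, with each maximal block of equal labels replaced by one label. An eventually constant sequence thus has a finite trace. The trace of a node is that of the path from the root to it.

**Definition 2 (variants).** Labellings of $T$ and $T'$ *match* if the roots have the same label and the following holds for any two nodes $x,y$, of either tree, with a common label $\sigma$:

- for each $\tau\neq\sigma$, a path with labels in $\sigma^+\tau$ starts at $x$ iff one starts at $y$;
- a path with labels $\sigma^\omega$ starts at $x$ iff one starts at $y$.

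Instances $(T,u)$ and $(T',u')$ are *variants* if, for some matching labellings, $u$ and $u'$ are given by the same function of the trace.

Matching says that equality of labels is a stuttering bisimulation that respects divergence (Browne, Clarke, & Grumberg, 1988). For example, all instances with constant payoff $r$ are variants.

Ordinary bisimulation is included. A *cover* $\pi:Z\to T$ maps the root to the root, and maps the children of each $z$ onto the children of $\pi(z)$. Labelling $T$ by the identity and $Z$ by $\pi$ shows that $(Z,u\circ\pi)$ and $(T,u)$ are variants.

**Definition 3 (admissible quantifier).** A *quantifier* accepts or rejects each Boolean instance. It is *admissible* if it satisfies two axioms.

- *Monotonicity:* if it accepts $(T,S)$ and $S\subseteq S'$, then it accepts $(T,S')$.
- *Invariance:* it gives variants the same verdict.

It is *nontrivial* if it accepts some instance and rejects some instance.

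**Example 1.** A robot must eventually keep a tower standing, on a table that can be bumped at any time. One plan rebuilds the tower whenever it falls. A second applies a glue that either fixes the tower forever or ruins the blocks. A third tries a harmless glue once and resumes rebuilding if it fails. The quantifier $\mathcal{AE}\wedge\mathcal{EA}$ asks that success stay possible and may become certain. It accepts only the third plan. Each of the eight games that accepts the third plan also accepts one of the other two.

The following lemma is our tool for checking invariance.

**Lemma 2.** *Fix matching labellings, and let $x,x'$ be nodes with the same trace.*

1. *The descendants of $x$ and of $x'$ have the same set of traces. So do the paths in $[x]$ and in $[x']$.*
2. *For every set $X$ of traces, $\mathrm{tr}^{-1}(X)$ is comeager in $[x]$ iff it is comeager in $[x']$.*

**Proof.** Given a path leaving $x$, copy its changes of label one at a time from $x'$, using the first condition of Definition 2. Copy a final infinite block using the second condition. This proves item 1.

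For item 2, let $\mathrm{tr}^{-1}(X)\supseteq\bigcap_n O_n$, with each $O_n$ dense and open in $[x]$. Player E plays the Banach–Mazur game from $x'$ and keeps a shadow node, initially $x$. In round $n$ she proceeds as follows.

- She extends the move of A by one step, and advances the shadow to a descendant with the same trace.
- She advances the shadow further, to a proper descendant whose cone lies in $O_n$.
- She completes her own move at a descendant with the trace of the new shadow.

Item 1 makes these steps possible. The two resulting infinite paths have the same trace, which lies in $X$. So E wins. The converse is symmetric. ∎

We prove each result for the three settings together. Our constructions stay within the LTL setting, since new marks can be recorded by new propositions. For the finite-state setting we use Rabin's (1972) basis theorem: a monadic second-order condition on sets of nodes that has a solution in a regular tree has a regular solution. For LTL payoffs, the conditions on $W$ and $s$ in Lemma 1 are of this kind. So are the choice of a path with a given payoff and, by Lemma 1, the homogeneity condition defined below. In the finite-state setting we always take regular solutions, and all constructed instances are then finite-state.

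## 4. The Admissible Path Quantifiers

Write $I\preceq J$ if $J$ is obtained from $I$ by finitely many steps, each of which raises the payoff pointwise or passes to a variant. Between Boolean instances, we require all steps to be Boolean. Write $I\approx J$ if $I\preceq J\preceq I$.

A quantifier is admissible exactly when it is upward closed under $\preceq$. Replacing $u$ by $1-u$ reverses $\preceq$, a symmetry that we call *duality*.

### 4.1 Comparison with Fixed Instances

Let $B=\{0,1\}^*$ be the full binary tree. We define two families of instances on $B$.

- $H(a,b,c)$ pays $a$ on paths with finitely many 1s, $c$ on paths with finitely many 0s, and $b$ on all other paths.
- $P(a,d)$ pays $a$ on $0^\omega$ and $d$ on all other paths.

Exchanging the two bits shows that $H(a,b,c)\approx H(c,b,a)$.

The next lemma is the central construction. In mode 0 the execution is unconstrained. It may enter mode 1 only in $W$, and may remain there only by following $s$.

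**Lemma 3.** *Let $W$ be cofinal in $T$, let $s$ be a selector, and let $m\in\{0,1\}$. Label each node of $B$ by its last bit, and the root by $m$. There is a cover $\pi:Z\to T$ with a matching labelling such that, for each edge $z\to z'$ of $Z$:*

- *if its labels are $0,1$, then $\pi(z')\in W$;*
- *if its labels are $1,1$, then $\pi(z')=s(\pi(z))$.*

**Proof.** Form a graph on $T\times\{0,1\}$. For each child $y$ of $x$, include the edges
$$(x,i)\to(y,0)\ \text{ for } i=0,1,\qquad (x,0)\to(y,1)\ \text{ if } y\in W,\qquad (x,1)\to(y,1)\ \text{ if } y=s(x).$$
Let $Z$ be its unfolding from $(\text{root},m)$. The first coordinate gives $\pi$ and the second gives the label. The edges of the first kind make $\pi$ a cover.

A node labelled 0 can keep its label forever, and it can reach label 1 because $W$ is cofinal. A node labelled 1 can keep its label forever by following $s$, and it can change to 0 at once. The nodes of $B$ have the same possibilities, so the labellings match. ∎

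**Lemma 4.** *Let $I=(T,u)$.*

1. *If $u\ge a$ everywhere, $\{u\ge b\}$ is comeager, and $\{u\ge c\}$ is dense, then $H(a,b,c)\preceq I$.*
2. *If $u\ge a$ everywhere and $\{u\ge d\}$ has dense interior, then $P(a,d)\preceq I$.*
3. *If $u\ge d$ everywhere and $u(p)\ge a$ for some path $p$, then $P(a,d)\preceq I$.*

*The same statements hold with all inequalities and $\preceq$ reversed.*

**Proof.** In each case we apply Lemma 3 and define a payoff $v\le u\circ\pi$ on $Z$ as a function of the trace. The required fixed instance is a variant of $(Z,v)$, and $(Z,v)\preceq(Z,u\circ\pi)\approx I$.

1. Take $W$ for $\{u\ge b\}$ and $s$ for $\{u\ge c\}$ from Lemma 1, and let $m=0$. Let $v$ be $a$ if the label is eventually 0, $c$ if it is eventually 1, and $b$ otherwise. In the second case the projected path eventually follows $s$. In the third it visits $W$ infinitely often.
2. Let $W$ consist of the nodes on whose cones $u\ge d$, let $s$ be arbitrary, and let $m=0$. Let $v$ be $a$ if the label never changes and $d$ otherwise. If the label changes, the projected path visits $W$.
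3. Let $W=T$, let $s$ follow $p$, and let $m=1$. Again let $v$ be $a$ if the label never changes and $d$ otherwise. If it never changes, the projected path is $p$. Here $(Z,v)$ is a variant of $P(a,d)$ with the bits exchanged.

The reversed statements follow by duality. ∎

**Definition 4 (homogeneous node).** Let $u$ have finitely many values. A node $x$ is *homogeneous with profile* $(a,b,c)$ if $a\le u\le c$ on $[x]$, the sets $\{u=a\}$ and $\{u=c\}$ are dense in $[x]$, and $\{u=b\}$ is comeager in $[x]$.

The profile is unique, satisfies $a\le b\le c$, and is inherited by descendants.

**Lemma 5.** *Let $I$ have finitely many payoff values. Its homogeneous nodes are cofinal. If $x$ has profile $(a,b,c)$, then $I_x\approx H(a,b,c)$. Variants have the same set of profiles.*

**Proof.** Below a given node, choose a cone on which $u$ takes as few values as possible. Each of these values occurs densely in that cone. One of them occurs on a non-meager subset, and hence on a comeager subset of a smaller cone. The root of the smaller cone is homogeneous.

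Lemma 4(1) and its reverse give $H(a,b,c)\preceq I_x\preceq H(c,b,a)\approx H(a,b,c)$.

By Lemma 2, whether a node has a given profile depends only on its trace, and the nodes of two variants have the same set of traces. ∎

### 4.2 Twelve Degrees

A Boolean instance has four possible profiles:
$$(0,0,0),\quad(0,0,1),\quad(0,1,1),\quad(1,1,1).$$
We call them *levels* 0, 1, 2 and 3, and write $H_0,\dots,H_3$ for the corresponding instances $H(a,b,c)$. Duality exchanges levels $i$ and $3-i$.

**Definition 5 (degree).** The *degree* of $(T,S)$ is $\bot$ if $S=\emptyset$, and $\top$ if $S=[T]$. Otherwise it is $(i,j)$, where $i$ and $j$ are the least and greatest levels of homogeneous nodes. The ten pairs with $0\le i\le j\le3$ are ordered coordinatewise, with $\bot$ below and $\top$ above all of them.

The three plans of Example 1 have degrees $(1,1)$, $(0,3)$ and $(1,3)$.

**Lemma 6.** *On an instance of degree $(i,j)$, the games $\mathcal{AE}$, $(\mathcal{AE})^\omega$, $\mathcal{AEA}$ hold iff $i\ge1,2,3$, respectively. The games $\mathcal{EAE}$, $(\mathcal{EA})^\omega$, $\mathcal{EA}$ hold iff $j\ge1,2,3$, respectively.*

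**Proof.** In a homogeneous cone, the three properties in the table of Section 2.2 hold iff the level is at least 1, 2, 3, respectively. Each property passes to subcones. So it holds in some cone iff it holds in some homogeneous cone. The homogeneous cones are countably many and have dense union. So it holds in $[T]$ iff it holds in all of them. ∎

We now show that the axioms preserve no information beyond the degree.

**Theorem 7.** *In each setting, all twelve degrees occur, and Boolean instances satisfy $I\preceq J$ if and only if $\deg I\le\deg J$.*

**Proof.** Variants have the same degree by Lemmas 2 and 5. Enlarging $S$ can only raise the degree, by Lemma 6 and the monotonicity of the eight games. Hence $I\preceq J$ implies $\deg I\le\deg J$.

For the converse, we first show that the degree of $I=(T,S)$ determines $I$ up to $\approx$.

**Cases $\bot$ and $\top$.** Instances with the same constant payoff are variants.

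**Cases $(3,3)$ and $(0,0)$.** In degree $(3,3)$, the set $S$ has dense interior and omits a path. Lemma 4(2) and the reverse of Lemma 4(3) give $I\approx P(0,1)$. By duality, $I\approx P(1,0)$ in degree $(0,0)$.

**Cases $(1,1)$ and $(2,2)$.** Lemma 6, applied to $S$ and to its complement, shows that the root is homogeneous. By Lemma 5, $I\approx H_1$ or $I\approx H_2$, respectively.

**Case $(i,j)$ with $i<j$.** We prove that $H_i+H_j\preceq I$. Choose a path $x_0,\dots,x_n$ from the root, with $n\ge1$, that ends in a node of level $j$.

Since $i\le2$, Lemma 6 shows that every restriction $I_y$ satisfies the hypotheses of Lemma 4(1) for the profile of level $i$. Let $Z_y$ be the labelled cover built in that proof, with its payoff $v$. In the same way, build a cover $Z'$ of $I_{x_n}$ for level $j$, and rename its labels $0'$ and $1'$.

Take a chain of new nodes $z_0,\dots,z_{n-1}$, all labelled $*$. Below $z_t$, attach a copy of $Z_y$ for every child $y$ of $x_t$. Below $z_{n-1}$, also attach $Z'$. With $z_t\mapsto x_t$, the resulting tree covers $T$, and its payoff is at most the payoff pulled back from $I$.

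From every node labelled $*$, the next different label can be $0$ or $0'$ and nothing else, and no path keeps the label $*$ forever. The constructed instance is therefore a variant of $H_i+H_j$. This proves $H_i+H_j\preceq I$.

The complement of $S$ has degree $(3-j,3-i)$. Applying the same argument to it and using duality gives $I\preceq H_i+H_j$. Thus $I\approx H_i+H_j$.

It remains to compare different degrees. On $B$, consider the sets
$$S_0=\{1^\omega\}\ \subseteq\ S_1=\{\text{finitely many 0s}\}\ \subseteq\ S_2=\{\text{infinitely many 1s}\}\ \subseteq\ S_3=\{\text{at least one 1}\}.$$
All homogeneous nodes of $(B,S_i)$ have level $i$. Hence $(B,S_i)+(B,S_j)$ has degree $(i,j)$ for $i\le j$. These ten instances and the two constant ones are finite-state and share one tree. Whenever two of their degrees are ordered, their sets are included in the same order. ∎

### 4.3 Sixteen Quantifiers

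The first main result now follows by counting.

**Theorem 8.** *In each of the three settings there are exactly sixteen nontrivial admissible quantifiers. They are listed below with the minimal degrees that they accept.*

| Game | Minimal degree | Combination | Minimal degrees |
|---|---|---|---|
| $\mathcal A$ | $\top$ | $(\mathcal{AE})^\omega\wedge\mathcal{EA}$ | $(2,3)$ |
| $\mathcal{AEA}$ | $(3,3)$ | $\mathcal{AE}\wedge\mathcal{EA}$ | $(1,3)$ |
| $(\mathcal{AE})^\omega$ | $(2,2)$ | $\mathcal{AE}\wedge(\mathcal{EA})^\omega$ | $(1,2)$ |
| $\mathcal{AE}$ | $(1,1)$ | $(\mathcal{AE})^\omega\vee(\mathcal{AE}\wedge\mathcal{EA})$ | $(2,2),(1,3)$ |
| $\mathcal{EA}$ | $(0,3)$ | $(\mathcal{AE})^\omega\vee\mathcal{EA}$ | $(2,2),(0,3)$ |
| $(\mathcal{EA})^\omega$ | $(0,2)$ | $(\mathcal{AE}\wedge(\mathcal{EA})^\omega)\vee\mathcal{EA}$ | $(1,2),(0,3)$ |
| $\mathcal{EAE}$ | $(0,1)$ | $\mathcal{AE}\vee\mathcal{EA}$ | $(1,1),(0,3)$ |
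| $\mathcal E$ | $(0,0)$ | $\mathcal{AE}\vee(\mathcal{EA})^\omega$ | $(1,1),(0,2)$ |

**Proof.** By Theorem 7, admissible quantifiers correspond to upward closed sets of degrees. The nontrivial ones correspond, through their minimal elements, to the nonempty antichains that omit $\bot$.

There are eleven such antichains with one element. Two pairs are incomparable exactly when they can be written as $(i,j)$ and $(i',j')$ with $i<i'\le j'<j$. This gives the five antichains with two elements in the table. Three pairwise incomparable pairs would need five levels. Lemma 6 gives the formulas. ∎

Call a quantifier *compositional* if its verdict on $I+J$ depends only on its verdicts on $I$ and $J$. Call it *closed under conjunction* if it accepts $(T,S\cap S')$ whenever it accepts $(T,S)$ and $(T,S')$.

**Corollary 9.** *A nontrivial admissible quantifier $Q$ is compositional iff it is one of the eight games. It is closed under conjunction iff it is $\mathcal A$, $\mathcal{AEA}$ or $(\mathcal{AE})^\omega$.*

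**Proof.** The four games starting with $\mathcal A$ accept a sum iff they accept both summands. The other four accept it iff they accept at least one.

Conversely, let $Q$ be compositional. Suppose that it rejects $0+1$, which has degree $(0,3)$. Then it accepts $I+1$ iff it accepts $I$. So it accepts $(i,j)$ iff it accepts $(i,3)$, and it rejects every $(0,j)$. Hence it is one of the four games starting with $\mathcal A$. The case where $Q$ accepts $0+1$ is dual.

The three quantifiers in the second statement are clearly closed under conjunction. Conversely, let $Q$ be so closed, and let $i\in\{1,2\}$. The instances $(B,S_i)+(B,[B])$ and $(B,[B])+(B,S_i)$ have degree $(i,3)$, and their intersection has degree $(i,i)$. Thus $Q$ accepts $(i,i)$ if it accepts $(i,3)$.

It cannot accept $(1,1)$, because "finitely many 0s" and "finitely many 1s" are disjoint sets of that degree. So it rejects every degree up to $(1,3)$ and treats $(2,2)$ and $(2,3)$ alike. Only the three stated quantifiers remain. ∎

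### 4.4 Necessity of the Hypotheses

Invariance under covers alone would not give a finite spectrum. Consider the rule "every node has a descendant within $n$ steps whose cone lies in $S$". It is monotone and invariant under covers. The goals "$n$ consecutive 1s occur" show that these rules are all different.

Monotonicity and the restriction to one goal are also needed. Two nested goals amount to a payoff in $\{0,1,2\}$.

**Proposition 10.** *Even in the finite-state setting, there are at least continuum many monotone invariant acceptance rules for payoffs in $\{0,1,2\}$. There are also at least continuum many invariant quantifiers if monotonicity is dropped.*

**Proof.** We use the Rieger–Nishimura ladder from intuitionistic logic. Take the graph on $\mathbb N\times\{0,1\}$ with an edge $(n,i)\to(m,j)$ whenever $m=n$ or $m\le n-2$. Let $T_n$ be its unfolding from $(n,0)$. A path pays 1 if its first coordinate reaches 0. Otherwise it pays 2 if its second coordinate is 1 infinitely often, and 0 if not.

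In any instance, let $p(x)$ mean that $u\ge1$ throughout $[x]$, and let $q(x)$ mean that $u\ge2$ somewhere in $[x]$. Let $\Box$ and $\Diamond$ quantify over descendants. Every formula built from $p,q,\wedge,\vee,\Box,\Diamond$ is monotone in $u$. Its truth at the root is invariant by Lemma 2(1).

In the trees $T_n$, the predicate $p$ holds exactly at first coordinate 0, and $q$ is equivalent to $\neg p$. Define
$$\chi_0=p,\qquad \chi_n=\neg\Diamond\chi_{n-1}\wedge\bigwedge_{m\le n-2}\neg\chi_m\quad(n\ge1).$$
The coordinates that cannot reach $n-1$ are $0,\dots,n-2$ and $n$. By induction, $\chi_n$ holds exactly at first coordinate $n$.

Push the negations in $\chi_n$ to the atoms and replace $\neg p$ by $q$. This gives a monotone invariant rule that accepts $T_m$ iff $m=n$. The disjunctions of these rules over different subsets of $\mathbb N$ are all different.

For the second statement, use the Boolean goal "the first coordinate reaches 0" and the original formulas $\chi_n$. ∎

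## 5. Numerical Goals

Proposition 10 shows that richer payoffs call for a further axiom. We use the principle behind dynamic programming: a subproblem may be replaced by its value.

### 5.1 The Consistent Valuations

**Definition 6 (consistent valuation).** A *consistent valuation* assigns a real number $V(I)$ to every instance, subject to the following conditions.

- *Monotonicity:* $u\le v$ implies $V(T,u)\le V(T,v)$.
- *Invariance:* variants have the same value.
- *Normalization:* $V(r)=r$ for constant payoffs.
- *Continuity:* $V(T,u_n)\to V(T,u)$ if $u_n\to u$ uniformly.
- *Replacement:* let $X$ be a possibly infinite set of pairwise incomparable nodes. Replacing $u$ on each cone $[x]$, $x\in X$, by the constant $V(I_x)$ preserves the value, provided the new instance belongs to the setting.

The worst and best prospects that remain open along the whole of a path $p$ are
$$u_*(p)=\sup_{x\in p}\ \inf_{[x]}u,\qquad u^*(p)=\inf_{x\in p}\ \sup_{[x]}u .$$
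They satisfy $u_*\le u\le u^*$. We take essential bounds with respect to category:
$$\operatorname{ess\,inf}f=\sup\{r:\{f\ge r\}\text{ is comeager}\},\qquad \operatorname{ess\,sup}f=\sup\{r:\{f\ge r\}\text{ is not meager}\}.$$

**Definition 7 (parameters).** A *system of parameters* consists of:

- a constant $\theta\in[-\infty,+\infty]$;
- a continuous nondecreasing real function $g$ on the triples $a\le b\le c$, with $g(r,r,r)=r$;
- continuous nondecreasing functions $\ell,k:\mathbb R\to[-\infty,+\infty]$, with $\ell(r)\le r\le k(r)$.

Given these, put $u_g(p)=g(u_*(p),u(p),u^*(p))$ and
$$V^-(I)=\min\{k(\inf u),\ \operatorname{ess\,inf}u_g\},\qquad V^+(I)=\max\{\ell(\sup u),\ \operatorname{ess\,sup}u_g\}.$$

The function $g$ evaluates uncertainty that is never resolved. The functions $k$ and $\ell$ say how much a single bad or good execution counts. The constant $\theta$ sets the attitude toward uncertainty that is resolved in finite time. Since $a\le g(a,b,c)\le c$, we have $\inf u\le V^-\le V^+\le\sup u$.

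We can now state the second main result.

**Theorem 11.** *In each of the three settings, $V$ is a consistent valuation if and only if, for some system of parameters and all instances $I$,*
$$V(I)=\operatorname{median}\bigl(V^-(I),\ \theta,\ V^+(I)\bigr).\tag{1}$$

**Proof.** Assume first that $V$ is given by (1). Monotonicity and normalization are immediate. Continuity holds because all the infima and suprema involved are 1-Lipschitz in the uniform norm, $g$ is uniformly continuous on bounded sets, and $k,\ell$ are continuous.

For two variants, Lemma 2(1) shows that the payoffs have the same range and that $u_g$ is the same function of the trace in both. Lemma 2(2) then shows that the essential bounds agree. This proves invariance.

Let $I'$ result from replacement at $X$, and let $F$ be the closed set of paths that avoid $X$. The boundary of $F$ is nowhere dense, $X$ is countable, and $k$ commutes with bounded infima. Hence
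$$V^-(I)=\min\{\rho,\ \inf_{x\in X}V^-(I_x)\},\qquad V^-(I')=\min\{\rho,\ \inf_{x\in X}V(I_x)\}.$$
Here $\rho$ is the minimum of $\inf_F k\circ u$ and the essential infimum of $u_g$ on the interior of $F$, with empty infima read as $+\infty$.

By (1), $\max(\theta,V)=\max(\theta,V^-)$ on every instance. Since $\max(\theta,\cdot)$ commutes with infima, we get $\max(\theta,V(I'))=\max(\theta,V(I))$. Dually, $\min(\theta,V(I'))=\min(\theta,V(I))$. Thus $V(I')=V(I)$.

Assume now that $V$ is a consistent valuation. We read off the parameters from three families of fixed instances, and then verify (1).

**Step 1: the constant $\theta$.** Put $a\oplus b=V(a+b)$, where $a+b$ is the sum of two constant instances. This operation is commutative, nondecreasing and continuous, and $a\oplus a=a$. The instances $a+(a+b)$ and $a+b$ are variants, as one sees by giving the roots of all the sums the same label. Replacement therefore gives
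$$a\oplus(a\oplus b)=a\oplus b .$$

We derive the median from this identity, as in the finite theory (Fung & Fu, 1975; Giang, 2011). Let $\theta_n=(-n)\oplus n$. By continuity, each $b\in[-n,\theta_n]$ has the form $(-n)\oplus t$, so $(-n)\oplus b=b$. Monotonicity then gives $a\oplus b=b$ for $-n\le a\le b\le\theta_n$. Symmetrically, $a\oplus b=a$ for $\theta_n\le a\le b\le n$. If $-n\le a\le\theta_n\le b\le n$, then
$$\theta_n=a\oplus\theta_n\le a\oplus b\le\theta_n\oplus b=\theta_n .$$
Let $\theta$ be a limit point of $(\theta_n)$ in $[-\infty,+\infty]$. Then $a\oplus b=\operatorname{median}(a,\theta,b)$ for all real $a,b$.

It follows that, for every instance $I$ and node $x$,
$$V(I)\le\max\{\theta,V(I_x)\}.\tag{2}$$
Indeed, let $x$ be a child of the root. Replace $I_x$ by its value and raise all payoffs outside $[x]$ to $\sup u$. The result is a variant of the sum of the constants $V(I_x)$ and $\sup u$, or of the constant $V(I_x)$ if $x$ is the only child. This gives (2) for children of the root. Induction on the depth gives it for all nodes.

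**Step 2: the function $g$.** Put $g(a,b,c)=V(H(a,b,c))$. The axioms give the properties required in Definition 7. By Lemma 5, $V(I_x)=g(a,b,c)$ whenever $x$ has profile $(a,b,c)$.

**Step 3: the functions $\ell$ and $k$.** Put $h(a,d)=V(P(a,d))$. Let $P'$ be the instance on $B$ that pays $a$ on paths with at most one 1, and $d$ elsewhere. Label the nodes of $P'$ by whether two 1s have occurred, and those of $P(a,d)$ by whether a 1 has occurred. These labellings match, and show that the two instances are variants.

The restriction of $P'$ at each node $0^n1$ is $P(a,d)$. Replacement at all these nodes gives
$$h(a,h(a,d))=h(a,d).$$
So the continuous nondecreasing function $h(a,\cdot)$ is the identity on its range. This range is a closed interval containing $a$. Call its endpoints $\ell(a)$ and $k(a)$, which may be infinite. Then
$$h(a,d)=\operatorname{median}(\ell(a),d,k(a)).$$
For $a\le d$, the function $\min(d,k(a))=h(a,d)$ is continuous and nondecreasing in $a$. As $d$ is arbitrary, $k$ is continuous and nondecreasing. The same holds for $\ell$.

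**Step 4: payoffs with finitely many values.** Let $m=\min u$ and $M=\max u$, and let $X$ be the set of homogeneous nodes with no homogeneous proper ancestor. Their cones are disjoint and have dense union.

If $x\in X$ has profile $(a,b,c)$, then $u_*=a$ and $u^*=c$ throughout $[x]$. So $u_g=g(a,b,c)=V(I_x)$ on a comeager subset of $[x]$. There are finitely many profiles, and therefore
$$\operatorname{ess\,inf}u_g=\min_{x\in X}V(I_x).\tag{3}$$

Perform replacement at $X$. The new payoff is at least $m$ everywhere, and at least $V^-(I)$ on a dense open set. By Lemma 4(2),
$$V(I)\ge h(m,V^-(I))=V^-(I),$$
where the equality holds because $m\le V^-(I)\le k(m)$.

The reverse of Lemma 4(3) gives $V(I)\le h(m,M)\le k(m)$. By (2) and (3), $V(I)\le\max\{\theta,\operatorname{ess\,inf}u_g\}$. Together with the dual arguments, this yields
$$V^-(I)\le V(I)\le\max\{\theta,V^-(I)\},\qquad \min\{\theta,V^+(I)\}\le V(I)\le V^+(I).$$
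If $\theta\le V^-(I)$, these bounds force $V(I)=V^-(I)$. If $\theta\ge V^+(I)$, they force $V(I)=V^+(I)$. Otherwise they force $V(I)=\theta$. This is (1).

**Step 5: all Borel payoffs.** The payoffs $\lfloor nu\rfloor/n$ have finitely many values and converge uniformly to $u$. Both sides of (1) are continuous, so (1) holds for $u$. ∎

### 5.2 Two Specific Cases: Continuous Payoffs and Ordinal Valuations

If $u$ is continuous, as finite-horizon and bounded discounted payoffs are, then $u_*=u=u^*$. Formula (1) reduces to $\operatorname{median}(\inf u,\theta,\sup u)$, which is Giang's formula. The parameters $g$, $k$ and $\ell$ matter only for discontinuous payoffs.

**Example 2.** Hurwicz's criterion $(1-\lambda)\inf u+\lambda\sup u$ violates replacement when $0<\lambda<1$. By Theorem 11, its local version
$$\operatorname{ess\,inf}\bigl((1-\lambda)u_*+\lambda u^*\bigr)$$
is consistent for every $\lambda\in[0,1]$. The two agree whenever all cones have the same infimum and the same supremum of payoffs.

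Call $V$ *ordinal* if $V(T,f\circ u)=f(V(T,u))$ for every increasing bijection $f$ of $\mathbb R$. The *value* of a game $\alpha$ is
$$V_\alpha(T,u)=\sup\{r:\alpha\text{ accepts }(T,\{u\ge r\})\}.$$

**Corollary 12.** *In each setting there are exactly eight ordinal consistent valuations, namely the values of the eight games.*

**Proof.** We have
$$\{u_*>r\}\subseteq\operatorname{int}\{u\ge r\}\subseteq\{u_*\ge r\},\qquad \{u^*>r\}\subseteq\operatorname{cl}\{u\ge r\}\subseteq\{u^*\ge r\}.$$
Hence the values of $\mathcal A$, $\mathcal{AEA}$, $(\mathcal{AE})^\omega$, $\mathcal{AE}$ are
$$\inf u,\qquad \operatorname{ess\,inf}u_*,\qquad \operatorname{ess\,inf}u,\qquad \operatorname{ess\,inf}u^* .$$
These have the form (1) with $\theta=-\infty$, and the other four values are dual. All eight are ordinal, and they differ on Boolean instances.

Conversely, let $V$ be ordinal and consistent. The parameters constructed in Steps 1–3 then commute with increasing bijections. In particular, $\theta=\pm\infty$. By duality assume $\theta=-\infty$, so that $V=V^-$.

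The number $k(0)$ is fixed by every increasing bijection that fixes 0, so it is 0 or $+\infty$. By translation, $k$ is the identity or constantly $+\infty$. In the first case $V=\inf u$.

In the second case $V=\operatorname{ess\,inf}u_g$. For $a<b<c$, the number $g(a,b,c)$ is fixed by every increasing bijection that fixes $a,b,c$, so it is one of these three. Increasing bijections act transitively on such triples, and $g$ is continuous. Thus $g$ is one of the three projections. ∎

## 6. A Planning Algorithm

A *planning domain* has finitely many states and actions and an initial state. Each applicable action has a nonempty set of outcomes, and every state has an applicable action. A *plan* chooses an applicable action after each history. Its execution tree, together with a goal, is an instance.

We use the following consequence of Pistore and Vardi (2007, Section 5), which builds on Emerson and Jutla (1988). Let a domain and a CTL\* formula with auxiliary propositions be given. One can decide in doubly exponential time whether the execution tree of some plan satisfies the formula under some marking by these propositions. If so, one can construct a finite-state such plan within the same bound, from a regular tree accepted by their parity automaton.

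A *graded goal* consists of values $r_1<\dots<r_n$ and LTL formulas $\varphi_1,\dots,\varphi_n$, where $\varphi_1$ is *true* and each $\varphi_{i+1}$ implies $\varphi_i$. A path pays the largest $r_i$ such that it satisfies $\varphi_i$.

**Theorem 13.** *Let a planning domain be given.*

1. *For every graded goal and consistent valuation, some finite-state plan is optimal among all plans. It can be computed in doubly exponential time, given the relative order of the numbers $\theta$, $k(r_i)$, $\ell(r_i)$ and $g(r_a,r_b,r_c)$.*
2. *For every LTL goal there are two finite-state plans, computable in doubly exponential time, such that every admissible quantifier that accepts some plan accepts one of these two.*

**Proof.** For item 1, the value of a plan is one of the polynomially many listed numbers. It suffices to express $V\ge t$ in CTL\*, with auxiliary propositions, for each of them.

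By (1), $V\ge t$ holds iff $V^-\ge t$, or both $\theta\ge t$ and $V^+\ge t$. The condition $k(\inf u)\ge t$ is the disjunction of $\mathrm A\varphi_i$ over the $i$ with $k(r_i)\ge t$. Likewise, $\ell(\sup u)\ge t$ is a disjunction of formulas $\mathrm E\varphi_i$.

Let $e=(a,b,c)$ range over the index triples $a\le b\le c$ with $g(r_a,r_b,r_c)\ge t$. Call a node *good for $e$* if, in its cone, $\varphi_a$ holds everywhere, $\varphi_b$ holds on a comeager set, and $\varphi_c$ holds on a dense set. Goodness passes to descendants. A homogeneous node is good for some $e$ iff $g$ is at least $t$ on its profile. Hence $\operatorname{ess\,inf}u_g\ge t$ iff the good nodes are cofinal, and $\operatorname{ess\,sup}u_g\ge t$ iff a good node exists.

With new propositions $z_e,w_e,s_e$, let $\Gamma$ be the conjunction over all $e$ of
$$\mathrm{AG}\bigl(z_e\to(\mathrm{AX}z_e\wedge\mathrm{EX\,EF}w_e\wedge\mathrm{EX}s_e)\bigr)\ \wedge\ \mathrm A\bigl(\mathrm Fz_e\to(\varphi_a\wedge(\mathrm{GF}w_e\to\varphi_b)\wedge(\mathrm{FG}s_e\to\varphi_c))\bigr).$$
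Under $\Gamma$, every node marked $z_e$ is good for $e$, by Lemma 1. Conversely, mark all nodes that are good for $e$ with $z_e$. They form disjoint subtrees, and Lemma 1 supplies marks $w_e$ and $s_e$ in each subtree that make $\Gamma$ true.

The two conditions on $u_g$ are therefore expressed by $\Gamma\wedge\mathrm{AG\,EF}\bigvee_e z_e$ and $\Gamma\wedge\mathrm{EF}\bigvee_e z_e$. These formulas have polynomial size, which proves item 1.

For item 2, the degrees attained by plans have at most two maximal elements, since no three degrees are pairwise incomparable. By Theorem 7, plans of these degrees have the required property.

To compute them, note that for $d\ne\bot$ the condition "the degree is at least $d$" is a conjunction of at most two games. Each game $\alpha$ is the condition $V_\alpha\ge1$, which we have just expressed. Using separate auxiliary propositions for the two conjuncts, test every $d$ and keep a plan for each maximal feasible one. If only $\bot$ is attained, any finite-state plan will do. ∎

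One plan does not always suffice. A domain whose first action commits to one of the first two behaviours of Example 1 attains only the incomparable degrees $(1,1)$ and $(0,3)$.

## 7. Related Works and Concluding Remarks

We have derived the eight games in two ways. They are the nontrivial compositional admissible quantifiers, and their values are the ordinal consistent valuations. Dropping compositionality adds exactly eight quantifiers. Dropping ordinality gives exactly the family (1).

The closest work is that of Pistore and Vardi (2007). The eight games, the markings behind Lemma 1, and the automata-theoretic method of Section 6 are theirs. The sets $S_0,\dots,S_3$ adapt their separating examples. Berwanger et al. (2003) studied the determinacy and definability of these games alongside Banach–Mazur games. Both works start from a given class of games. The contribution of Theorems 7 and 8 is the converse: any rule that meets the two axioms, however it is defined, is a positive combination of those games.

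In verification, Völzer, Varacca, and Kindler (2005) identified fairness with comeagerness and proved a maximality property of this class. Varacca and Völzer (2006) showed that comeagerness agrees with probability one for $\omega$-regular properties of finite Markov chains. Corollary 9 adds that, apart from $\mathcal A$ and comeagerness, only one nontrivial admissible quantifier is closed under conjunction. In topology, Banakh, Rałowski, and Żeberski (2014) classified the $\sigma$-ideals with analytic base on a good Cantor measure space that are invariant under measure-preserving homeomorphisms. We assume no closure under unions or intersections, and use a different invariance.

In decision theory, Arrow and Hurwicz (1972) used invariance under relabelling and duplication of states to show that, under complete ignorance, only the worst and best outcomes matter. Our axioms follow that idea. Giang (2011) added consistency and obtained the median for finite state spaces, and closely related characterizations are due to Fung and Fu (1975) and to Nehring and Puppe (1996). Step 1 of Theorem 11 recovers this known part. The remaining steps, and the parameters $g$, $k$ and $\ell$, concern infinite executions and are to our knowledge new.

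Some useful criteria fall outside our axioms. Counting failing executions (Carayol & Serre, 2020) is sensitive to the duplication of outcomes. State-action fairness depends on the states of the domain, and is not preserved by products with automata (Aminof, De Giacomo, & Rubin, 2020). By Theorem 8, some such departure is unavoidable. A further nontrivial monotone solution concept for one LTL goal must either distinguish variants or use information beyond the execution tree and its successful paths.

## References

Aminof, B., De Giacomo, G., & Rubin, S. (2020). Stochastic fairness and language-theoretic fairness in planning on nondeterministic domains. In *Proc. ICAPS*. arXiv:1912.11203.

Arrow, K. J., & Hurwicz, L. (1972). An optimality criterion for decision-making under ignorance. In *Uncertainty and Expectations in Economics*. Blackwell.

Banakh, T., Rałowski, R., & Żeberski, S. (2014). Classifying invariant σ-ideals with analytic base on good Cantor measure spaces. arXiv:1409.3922.

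Berwanger, D., Grädel, E., & Kreutzer, S. (2003). Once upon a time in the West: Determinacy, definability, and complexity of path games. In *Proc. LPAR*.

Browne, M. C., Clarke, E. M., & Grumberg, O. (1988). Characterizing finite Kripke structures in propositional temporal logic. *Theoretical Computer Science*, 59.

Carayol, A., & Serre, O. (2020). How good is a strategy in a game with Nature? *ACM Transactions on Computational Logic*, 21(3).

Cimatti, A., Pistore, M., Roveri, M., & Traverso, P. (2003). Weak, strong, and strong cyclic planning via symbolic model checking. *Artificial Intelligence*, 147.

Emerson, E. A., & Jutla, C. S. (1988). The complexity of tree automata and logics of programs. In *Proc. FOCS*.

Fung, L. W., & Fu, K. S. (1975). An axiomatic approach to rational decision making in a fuzzy environment. In *Fuzzy Sets and Their Applications to Cognitive and Decision Processes*. Academic Press.

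Giang, P. H. (2011). Dynamic consistency and decision making under vacuous belief. In *Proc. UAI*. arXiv:1202.3721.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Nehring, K., & Puppe, C. (1996). Continuous extensions of an order on a set to the power set. *Journal of Economic Theory*, 68.

Pistore, M., & Vardi, M. Y. (2007). The planning spectrum — one, two, three, infinity. *Journal of Artificial Intelligence Research*, 30, 101–132.

Rabin, M. O. (1972). *Automata on Infinite Objects and Church's Problem*. American Mathematical Society.

Varacca, D., & Völzer, H. (2006). Temporal logics and model checking for fairly correct systems. In *Proc. LICS*.

Völzer, H., Varacca, D., & Kindler, E. (2005). Defining fairness. In *Proc. CONCUR*, 458–472.
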